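\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\rad}{Rad}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
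\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bP}{\bm{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Generalization Bounds for Minimum-norm Solutions of Over-parameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E, Ma and Wu showed that minimum-norm interpolation generalizes at the Monte Carlo rate for random feature models, two-layer networks and residual networks. We give a short proof of all three bounds. The main simplification is for residual networks, where Carath\'eodory's theorem and one induction replace the stochastic approximation theory of flow-induced spaces. The argument needs no continuity in time and no second moments, and the depth it requires does not depend on the target function.
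\end{abstract}

\section{Introduction}

Let $\bx_1,\dots,\bx_n$ be independent draws from a distribution on $[-1,1]^d$, labeled by $y_i=f^*(\bx_i)$, where $|y_i|\le1$ almost surely. A large model $f(\cdot;\theta)$ can fit these labels in many ways. Given a norm on the parameters, one selects
\begin{equation}\label{eq:min}
\hat\theta_n\in\argmin\big\{\|\theta\| : f(\bx_i;\theta)=y_i,\ i=1,\dots,n\big\},
\end{equation}
and asks how large the generalization error $R(\theta)=\frac12\EE_{\bx}(f(\bx;\theta)-f^*(\bx))^2$ can be at $\hat\theta_n$. E, Ma and Wu \cite{EMW} answered this question for the following three models. Throughout, $\sigma(t)=\max(t,0)$ and $\tx=(\bx^T,1)^T$.

\paragraph*{The random feature model.}
Given features with $|\varphi(\bx;\bw)|\le1$, draw $\bw_1,\dots,\bw_m$ from a distribution $\mu$, independently of each other and of the data, and set
\[
f_m(\bx;\ba)=\frac1m\sum_{j=1}^m a_j\varphi(\bx;\bw_j).
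\]
The norm in \eqref{eq:min} is the Euclidean norm of $\ba$. Let $\cH_k$ be the reproducing kernel Hilbert space of $k(\bx,\bx')=\EE_\mu[\varphi(\bx;\bw)\varphi(\bx';\bw)]$. We write $K=(k(\bx_i,\bx_{i'}))$ for the kernel matrix, and $K^m$ for the same matrix with $\EE_\mu$ replaced by the average over $\bw_1,\dots,\bw_m$.

\paragraph*{The two-layer neural network model.}
A network of width $m$ and its path norm are
\[
f_m(\bx;\theta)=\sum_{j=1}^m a_j\sigma(\bw_j^T\tx),\qquad
\|\theta\|_{\cP}=\sum_{j=1}^m|a_j|\,\|\bw_j\|_1 .
\]
Let $\pi_0$ be uniform on $\Sph^d=\{\bw\in\RR^{d+1}:\|\bw\|_1=1\}$, and let $\lambda_n$ be the least eigenvalue of $K_{\pi_0}=(\EE_{\pi_0}[\sigma(\bw^T\tx_i)\sigma(\bw^T\tx_{i'})])$. The diagonal entries are at most $1$, so $\lambda_n\le1$.

\paragraph*{Residual neural networks.}
An $(L,D,m)$ network has parameters $U_l\in\RR^{D\times m}$, $W_l\in\RR^{m\times D}$ for $0\le l<L$, and $\balpha\in\RR^D$. With $V=(I_{d+1},0)^T\in\RR^{D\times(d+1)}$, its output and its weighted path norm \cite{EMWang} are given by
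\begin{equation}\label{eq:resnet}
\begin{aligned}
\bz_0&=V\tx, &\quad \bz_{l+1}&=\bz_l+U_l\sigma(W_l\bz_l), &\quad f_L(\bx;\theta)&=\balpha^T\bz_L,\\
\bP_0&=V\one, & \bP_{l+1}&=\bP_l+3|U_l||W_l|\bP_l, & \|\theta\|_{\cC}&=|\balpha|^T\bP_L .
\end{aligned}
\end{equation}
In the two network models we have absorbed the factors $1/m$ and $1/L$ of \cite{EMW} into $a_j$ and $U_l$, which changes neither the functions nor their norms. Padding a network with zeros also changes neither, so a small network may be regarded as a larger one.

\medskip
The method of \cite{EMW}, which we keep, is to exhibit one interpolant of small norm and then apply a Rademacher bound. For networks, that interpolant is an approximation of $f^*$ plus a two-layer correction of the residual. In the two-layer case a shorter route is well known: by Carath\'eodory's theorem, about $n$ neurons reproduce an infinitely wide network on $n$ points \cite{Bach}. See also the representer theorems in \cite{PN} and \cite[Proposition 2.2]{LSZ}.

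The difficulty lies in the residual case, for which we know of no proof other than the original one. It invokes the direct approximation theorem of \cite[Section 3.3]{Flow}, also presented in the survey \cite{Survey}. That theorem rests on a law of large numbers for compositions of random layers, and requires second moments and Lipschitz continuity in time. We replace it by Lemma \ref{lem:discrete}, which applies Carath\'eodory's theorem along the exact trajectories of the flow, one coordinate at a time. Altogether we prove the three error bounds of \cite{EMW} under the following conditions.
\begin{itemize}
\item For random features, the condition is that of \cite[Theorem 2.1]{EMW}. The proof is a condensed form of the original.
\item For two-layer networks, width $n+1$ suffices, in place of $8n^2\ln(2n^2)/\lambda_n^2$ in \cite[Theorem 3.3]{EMW}. This is the known argument just mentioned.
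\item For residual networks, depth $6n^2/\lambda_n$ suffices, in place of the four lower bounds in \cite[Theorem 4.5]{EMW}, and the target may lie in a larger space. This is the new part. The flow-induced norm is misprinted in \cite{EMW}; Remark \ref{rem:misprint} explains the correction we use and why one is necessary.
\end{itemize}
Since eigenvalues of kernel matrices depend on the sample, a condition involving them is read as part of the event: with the stated probability, the bound holds if the condition does.

We use three textbook facts about the Rademacher complexity
\[
\rad_n(\cF)=\EE_{\bxi}\sup_{f\in\cF}\langle\bxi,f\rangle_n,\qquad
\langle\bxi,f\rangle_n=\frac1n\sum_{i=1}^n\xi_if(\bx_i),
\]
where the $\xi_i$ are independent uniform signs.

\begin{theorem}[Theorem 26.5 and Lemma 26.9 of \cite{SB}]\label{thm:gen}
Let $\cF$ be a class chosen independently of the data. Suppose that $|f|\le Q$ on $[-1,1]^d$ for all $f\in\cF$, and that $\rad_n(\cF)\le Q\gamma$ for every sample. Then, with probability at least $1-\delta$, every $f\in\cF$ that interpolates the data satisfies
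\[
R(f)\lesssim(Q^2+1)\Big(\gamma+\sqrt{\ln(2/\delta)/n}\Big).
\]
\end{theorem}

Second, by \cite[Lemma 26.11]{SB}, the class $\cL=\{\bx\mapsto\bw^T\tx:\|\bw\|_1\le1\}$ satisfies
\begin{equation}\label{eq:linear}
\rad_n(\cL)\le\gamma_n:=\sqrt{2\ln(2d+2)/n}\lesssim\sqrt{\ln(2d)/n}.
\end{equation}
Third, if $0\in\cG$, the contraction lemma \cite[Lemma 26.9]{SB}, applied to $\sigma$ and to $-\sigma$, gives
\begin{equation}\label{eq:contract}
\EE_{\bxi}\sup_{g\in\cG}|\langle\bxi,\sigma\circ g\rangle_n|\le2\rad_n(\cG).
\end{equation}

\paragraph*{Notation.}
On vectors and matrices, $|\cdot|$, $\sigma$ and the order $\preceq$ act entrywise. The all-one vector is $\one$, the Euclidean norm is $\|\cdot\|$, and $\lambda_n(K)$ is the least eigenvalue of $K$. The symbol $\lesssim$ hides a universal constant, $\delta\in(0,1)$ is arbitrary, and $\by=(y_1,\dots,y_n)^T$.

\section{The random feature model}

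Let $\hat\ba_n$ be the interpolating coefficient vector of least Euclidean norm.

\begin{theorem}\label{thm:rf}
Let $f^*\in\cH_k$ and $m\ge8n^2\ln(2n^2/\delta)/\lambda_n^2(K)$. With probability at least $1-\delta$ over the data and the features,
\[
R(\hat\ba_n)\lesssim\frac{\|f^*\|_{\cH_k}^2+1}{\sqrt n}\Big(1+\sqrt{\ln(2/\delta)}\Big).
\]
\end{theorem}

The norm of $\hat\ba_n$ can be read off from the reproducing property.

\begin{lemma}\label{lem:rf}
Fix a sample for which the condition on $m$ holds. With probability at least $1-\delta/2$ over the features, $\hat\ba_n$ exists and $\|\hat\ba_n\|\le\sqrt{2m}\,\|f^*\|_{\cH_k}$.
\end{lemma}

\begin{proof}
Put $\Delta=K-K^m$ and $\eta=\lambda_n(K)/(2n)$. By Hoeffding's inequality, each of the $n^2$ events $\Delta_{ii}>\eta$ and $\pm\Delta_{ii'}>\eta$ $(i<i')$ has probability at most $e^{-m\eta^2/2}\le\delta/(2n^2)$. If none occurs, then for every $\bv\in\RR^n$,
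\[
\bv^T\Delta\bv\le\eta\|\bv\|_1^2\le n\eta\|\bv\|^2\le\tfrac12\bv^TK\bv,
\qquad\text{so}\qquad \bv^TK\bv\le2\bv^TK^m\bv .
\]
In particular $K^m$ is invertible. With $\bbeta=(K^m)^{-1}\by$, the coefficients $a_j=\sum_i\beta_i\varphi(\bx_i;\bw_j)$ interpolate the data, and $t=\|\ba\|/\sqrt m$ satisfies
\[
t^2=\bbeta^TK^m\bbeta=\bbeta^T\by=\Big\langle f^*,\sum_i\beta_ik(\bx_i,\cdot)\Big\rangle_{\cH_k}
\le\|f^*\|_{\cH_k}\sqrt{\bbeta^TK\bbeta}\le\sqrt2\,\|f^*\|_{\cH_k}\,t.\qedhere
\]
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:rf}}
Fix the features, and let $\cF=\{f_m(\cdot;\ba):\|\ba\|\le Q\sqrt m\}$ with $Q=\sqrt2\|f^*\|_{\cH_k}$. By Cauchy--Schwarz, the functions in $\cF$ are bounded by $Q$, and
\[
\rad_n(\cF)\le\frac Qn\EE_{\bxi}\sqrt{\bxi^TK^m\bxi}\le\frac Qn\sqrt{\operatorname{tr}K^m}\le\frac Q{\sqrt n}.
\]
Combine Lemma \ref{lem:rf} with Theorem \ref{thm:gen} at level $\delta/2$. \qed

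\section{The two-layer neural network model}

\begin{definition}[Barron space \cite{Flow}]
The norm $\|f\|_{\cB}$ is the infimum of $\EE_\pi|a(\bw)|$ over all representations $f(\bx)=\EE_{\bw\sim\pi}[a(\bw)\sigma(\bw^T\tx)]$, with $\pi$ a probability measure on $\Sph^d$. The space $\cB$ consists of the functions for which it is finite.
\end{definition}

Let $\hat\theta_n$ solve \eqref{eq:min} for the norm $\|\cdot\|_{\cP}$.

\begin{theorem}\label{thm:two}
Let $f^*\in\cB$ and $m\ge n+1$. With probability at least $1-\delta$,
\[
R(\hat\theta_n)\lesssim\frac{\|f^*\|_{\cB}^2+1}{\sqrt n}\Big(\sqrt{\ln(2d)}+\sqrt{\ln(2/\delta)}\Big).
\]
\end{theorem}

Since $\lambda_n\le1$, this contains \cite[Theorem 3.3]{EMW}. The tool for this section and the next is the integral form of Carath\'eodory's theorem, due to Richter \cite{Richter}; see also \cite{BT}. We include its standard proof.

\begin{lemma}\label{lem:cara}
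Let $\nu$ be a positive measure on a nonempty set $\Omega$, and let $F:\Omega\to\RR^q$ be integrable. Then $\int F\,d\nu=\sum_{j=1}^qc_jF(\omega_j)$ for some $\omega_j\in\Omega$ and $c_j\ge0$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem for cones, it is enough to show that $\bv=\int F\,d\nu$ lies in the convex cone generated by $F(\Omega)$. We induct on the dimension of the span of $F(\Omega)$, dimension zero being trivial. If $\bv$ were outside the cone, separation would give a nonzero $\bu$ in the span with $\bu^TF\ge0$ on $\Omega$ and $\bu^T\bv\le0$. Then $\bu^TF=0$ almost everywhere. Discarding a null set lowers the dimension without changing $\bv$, so $\bv$ is in the cone after all.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\pi$ be a probability measure on $\Sph^d$ and let $\EE_\pi|a(\bw)|<\infty$. Some two-layer network of width $n+1$ and path norm $\EE_\pi|a(\bw)|$ agrees with $\EE_\pi[a(\bw)\sigma(\bw^T\tx)]$ at $\bx_1,\dots,\bx_n$.
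\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cara} to $F(\bw)=\big(|a(\bw)|,\,a(\bw)\sigma(\bw^T\tx_1),\dots,a(\bw)\sigma(\bw^T\tx_n)\big)$, and take $a_j=c_ja(\bw_j)$.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:two}}
Applying Lemma \ref{lem:two} to each representation of $f^*$ gives $\|\hat\theta_n\|_{\cP}\le Q:=\|f^*\|_{\cB}$. A network of path norm at most $Q$ has the form $\sum_jc_j\,\sigma\circ g_j$ with $g_j\in\cL$ and $\sum_j|c_j|\le Q$. These networks are therefore bounded by $Q$, and by \eqref{eq:linear} and \eqref{eq:contract} their Rademacher complexity is at most $2Q\gamma_n$. Apply Theorem \ref{thm:gen}. \qed

\section{The residual neural network model}

Let $\{\rho_t\}_{t\in[0,1]}$ be a measurable family of distributions of pairs $(U,W)\in\RR^{D\times m}\times\RR^{m\times D}$. The continuous counterpart of \eqref{eq:resnet} is the following system in $\RR^D$, understood in integral form:
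\begin{equation}\label{eq:flow}
\begin{aligned}
\bz(\bx,0)&=V\tx, &\qquad \dot\bz(\bx,t)&=\EE_{\rho_t}\big[U\sigma(W\bz(\bx,t))\big],\\
\bN(0)&=\one, & \dot\bN(t)&=3\,\EE_{\rho_t}\big[|U||W|\big]\bN(t).
\end{aligned}
\end{equation}
Each coordinate of $\bN$ is continuous and nondecreasing. Since $|V\tx|\preceq\bN(0)$ and $|U\sigma(W\bz)|\preceq|U||W||\bz|$, Gronwall's inequality gives
\begin{equation}\label{eq:dom}
|\bz(\bx,t)|\preceq\bN(t)\qquad\text{for }\bx\in[-1,1]^d .
\end{equation}

\begin{definition}[Flow-induced space \cite{Flow,EMW}]\label{def:flow}
Set
\[
\|f\|_{\cD_1}=\inf\Big\{|\balpha|^T\bN(1)+\|\bN(1)\|_1-D\Big\},
\]
the infimum being over all $(\balpha,\{\rho_t\})$ with $f=\balpha^T\bz(\cdot,1)$ on $[-1,1]^d$. The space $\cD_1^{D,m}$ consists of the functions for which it is finite.
\end{definition}

Let $\hat\theta_n$ solve \eqref{eq:min} for the norm $\|\cdot\|_{\cC}$. Should the minimum not be attained, any interpolant whose norm is within $1$ of the infimum may be used.

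\begin{theorem}\label{thm:res}
Let $f^*\in\cD_1^{D,m}$, and let the model be an $(L,D',m')$ network with $D'\ge D+1$, $m'\ge m$ and $L\ge6n^2/\lambda_n$. With probability at least $1-\delta$,
\[
R(\hat\theta_n)\lesssim\frac{\|f^*\|_{\cD_1}^2+1}{\sqrt n}\Big(\sqrt{\ln(2d)}+\sqrt{\ln(2/\delta)}\Big).
\]
\end{theorem}

This contains \cite[Theorem 4.5]{EMW}. There $D'=D+d+2$ and $m'=m+1$, and the target lies in the smaller space $\cD_2^{D,m}$ and satisfies a Lipschitz condition in time. One of the four conditions on the depth there is $L\ge Cn^2\ln(2n)/\lambda_n^2$, which with $C=9$ already implies ours.

\begin{remark}\label{rem:misprint}
The initial value $\bN(0)=\one$ is that of \cite{Flow}, from which \cite{EMW} takes both the space and the approximation theorem. It makes the subtracted constant $D$ equal to $\|\bN(0)\|_1$. In \cite{EMW} the initial value is printed as $|V|\one$, with $D$ still subtracted. The two agree when $D=d+1$. In general the printed version cannot be intended, since it takes negative values and makes the theorem false.

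To see the latter, take $d=n^3$, $D=2d+1$, inputs uniform on the $d$ standard basis vectors, and $f^*(\bx)=\bs^T\bx$ with $\bs\in\{\pm1\}^d$. Every representation has $|\balpha|^T\bN(1)\ge f^*(\bs)=d$ and $\|\bN(1)\|_1\ge d+1$, with equality for the zero flow. So the printed norm is $0$. With probability at least $1-1/n$ the inputs are distinct, and then $\lambda_n$ is a positive number depending only on $n$. For large $L$ we would thus get $R\lesssim\sqrt{\ln(n)/n}$ with probability at least $3/4-1/n$, for every $\bs$. No estimator achieves this for large $n$, because the sample reveals at most $n$ of the $d$ signs.
\end{remark}

The main step is to turn a flow into a finite network. We give each coordinate its own partition of time, and on each interval we match the increments of $\bz$ and of $\bN$ exactly. Replacing a measure by finitely many atoms on short intervals is familiar from the chattering lemma of control theory \cite{Gam}. Separate clocks for separate coordinates are used in quantized-state integration \cite{KJ}.

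\begin{lemma}\label{lem:discrete}
Let $f^*\in\cD_1^{D,m}$, $B>\|f^*\|_{\cD_1}$ and $0<\eps\le\frac12$. There is an $(M,D,m)$ network with
\[
M\le(n+1)B/\eps,\qquad \|\theta\|_{\cC}\le2B,\qquad \max_i|f_M(\bx_i;\theta)-y_i|\le2\eps B .
\]
\end{lemma}

\begin{proof}
Choose a representation of $f^*$ for which the nonnegative numbers $|\balpha|^T\bN(1)$ and $\|\bN(1)\|_1-D$ are both at most $B$. On triples $\omega=(t,U,W)$, with the measure $\nu=dt\,\rho_t(dU,dW)$, define
\[
F_0(\omega)=3|U||W|\bN(t),\qquad F_i(\omega)=U\sigma(W\bz(\bx_i,t))\quad(1\le i\le n).
\]
Their integrals over a time interval are the increments of $\bN$ and of $\bz(\bx_i,\cdot)$. By \eqref{eq:dom}, $|F_i|\preceq F_0/3$ for $i\ge1$.

\emph{The layers.} For each coordinate $j$, cut $[0,1]$ into consecutive \emph{full} intervals $[a,b)$, on each of which $N_j$ grows by exactly $\eps$, and a final closed interval on which it grows by less than $\eps$. For each full interval $J$, apply Lemma \ref{lem:cara} on $\{t\in J\}$ to the $j$-th coordinates of $F_0,\dots,F_n$. This gives $n+1$ weighted triples. In each, multiply row $j$ of $U$ by the weight and set the other rows to zero. The sum of $F_i$ over these modified triples equals $\int_{t\in J}F_i\,d\nu$ in coordinate $j$, and each term vanishes in all other coordinates.

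There are at most $\sum_j(N_j(1)-1)/\eps\le B/\eps$ full intervals in all, hence $M\le(n+1)B/\eps$ triples. List them as $\omega_l=(t_l,U_l,W_l)$ with $t_0\le\dots\le t_{M-1}$, and put $t_M=1$. Our network has layers $(U_l,W_l)$ and output vector $\balpha$. We claim that
\begin{equation}\label{eq:key}
\Big|\sum_{l<k}F_i(\omega_l)-\int_{t<t_k}F_i\,d\nu\Big|\preceq\eps\one
\qquad(0\le i\le n,\ 0\le k\le M).
\end{equation}
Indeed, in coordinate $j$, consider the interval that contains $t_k$. Earlier intervals contribute equally to the sum and the integral, and later ones contribute to neither. The two contributions of the interval itself both lie in $[0,\eps]$ if $i=0$, and both lie in $[-\eps/3,\eps/3]$ if $i\ge1$.

\emph{The estimates.} Put $A_l=|U_l||W_l|$. For $i=0$, \eqref{eq:key} gives $3\sum_{l<k}A_l\bN(t_l)\preceq\bN(t_k)-\frac12\one$. By induction on $k$, it follows that for any $c\ge0$ and any vectors $\bv_0,\dots,\bv_M$,
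\begin{equation}\label{eq:compare}
\bv_k\preceq c\one+3\sum_{l<k}A_l\bv_l\ \text{ for all }k
\quad\Longrightarrow\quad
\bv_k\preceq2c\,\bN(t_k)\ \text{ for all }k .
\end{equation}
The vectors $\bP_k$ of \eqref{eq:resnet} satisfy the hypothesis with $c=1$, so $\|\theta\|_{\cC}\le2|\balpha|^T\bN(1)\le2B$. For the errors $\bv_k=|\bz_k(\bx_i)-\bz(\bx_i,t_k)|$, \eqref{eq:key} gives
\[
\bv_k\preceq\eps\one+\sum_{l<k}\big|U_l\sigma(W_l\bz_l(\bx_i))-F_i(\omega_l)\big|\preceq\eps\one+\sum_{l<k}A_l\bv_l .
\]
So \eqref{eq:compare} applies with $c=\eps$, and $|f_M(\bx_i;\theta)-y_i|\le|\balpha|^T\bv_M\le2\eps B$.
\end{proof}

As in \cite{EMW}, a two-layer network removes the remaining error. We place its neurons in the first layers, where the input is still available.

\begin{lemma}\label{lem:interp}
Under the assumptions of Theorem \ref{thm:res}, for every $B>\|f^*\|_{\cD_1}$ the model contains an interpolant with $\|\theta\|_{\cC}\le5B$.
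\end{lemma}

\begin{proof}
Let $\kappa=\sqrt{n/\lambda_n}\ge1$. There is an $(M,D,m)$ network $g$ with $M\le2(n+1)\kappa^2$ and norm at most $2B$, whose residuals $r_i=y_i-g(\bx_i)$ satisfy $|r_i|\le B/\kappa$. If $B\le\kappa$, use Lemma \ref{lem:discrete} with $\eps=1/(2\kappa)$. If $B>\kappa$, take $g=0$, since $|y_i|\le1$.

The function $a(\bw)=\sum_i(K_{\pi_0}^{-1}\br)_i\,\sigma(\bw^T\tx_i)$ satisfies
\[
\EE_{\pi_0}[a(\bw)\sigma(\bw^T\tx_i)]=r_i,\qquad
\EE_{\pi_0}[a(\bw)^2]=\br^TK_{\pi_0}^{-1}\br\le\|\br\|^2/\lambda_n\le B^2 .
\]
Lemma \ref{lem:two} therefore gives $h(\bx)=\sum_{j=1}^{n+1}a_j\sigma(\bw_j^T\tx)$ with $h(\bx_i)=r_i$ and path norm at most $B$.

Add one coordinate to the state. Begin with $n+1$ layers, the $j$-th of which adds $a_j\sigma(\bw_j^T\tx)$ to the new coordinate. They leave the first $D$ coordinates of $\bz$ and $\bP$ unchanged, and end with $h(\bx)$ in the new coordinate of $\bz$ and at most $3B$ in that of $\bP$. Then run the layers of $g$ on the first $D$ coordinates, and append a $1$ to its output vector. The result computes the interpolant $g+h$, with norm at most $2B+3B$ and depth at most $(n+1)(2\kappa^2+1)\le6n^2/\lambda_n$.
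\end{proof}

The last ingredient is the complexity bound of E, Ma and Wang \cite[Theorem 2.10]{EMWang}. We prove it by condensing their induction over layers into one inequality.

\begin{lemma}\label{lem:rad}
Let $\cG$ be the class of residual networks of all sizes with $\|\theta\|_{\cC}\le1$. Its members are bounded by $1$ on $[-1,1]^d$, and $\rad_n(\cG)\le3\gamma_n$.
\end{lemma}

\begin{proof}
Induction in \eqref{eq:resnet} gives $|\bz_l|\preceq\bP_l$. This proves the first claim and shows that $\rad_n(\cG)$ is finite. Summing the two recursions,
\begin{align*}
f_L(\bx;\theta)&=\balpha^TV\tx+\sum_{l,j}(\balpha^TU_l)_j\,\sigma\big((W_l\bz_l)_j\big),\\
\|\theta\|_{\cC}&=|\balpha|^TV\one+3\sum_{l,j}(|\balpha|^T|U_l|)_j\,(|W_l|\bP_l)_j .
\end{align*}
Here $(W_l\bz_l)_j$ is itself a residual network, of norm $(|W_l|\bP_l)_j$. By the homogeneity of $\sigma$, each member of $\cG$ is thus a member of $\cL$ plus a sum $\sum_sc_s\,\sigma\circ g_s$ with $g_s\in\cG$ and $\sum_s|c_s|\le\frac13$. Now \eqref{eq:linear} and \eqref{eq:contract} give $\rad_n(\cG)\le\gamma_n+\frac23\rad_n(\cG)$.
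\end{proof}

\paragraph*{Proof of Theorem \ref{thm:res}}
Letting $B\downarrow\|f^*\|_{\cD_1}$ in Lemma \ref{lem:interp} gives $\|\hat\theta_n\|_{\cC}\le Q:=5\|f^*\|_{\cD_1}+1$. The estimator therefore belongs to the class $Q\cG$, which does not depend on the data. By Lemma \ref{lem:rad}, Theorem \ref{thm:gen} applies to this class with $\gamma=3\gamma_n$. \qed

\section{Concluding Remarks}

To bound a minimum-norm solution, one only has to reproduce the target at $n$ points. For both network models Carath\'eodory's theorem does this, with the norm carried along as one more coordinate. In the residual case the quadrature is exact on every completed interval, so its errors do not accumulate, and the single comparison \eqref{eq:compare} controls both the norm and the fit.

The eigenvalue $\lambda_n$ now enters only through the correction of the residual in Lemma \ref{lem:interp}. We do not know whether it can be removed from the depth condition, as it can from the width condition for two-layer networks.

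\end{document}
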